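\documentclass[11pt]{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[top=3cm, bottom=3cm, left=3cm, right=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm d}
\newcommand{\pd}{\partial}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\OO}{\mathcal O}
\newcommand{\RR}{\mathbb R}
\newcommand{\GG}{\mathbb G}
\newcommand{\Sy}{\mathbb S}
\newcommand{\En}{\mathcal E}
\newcommand{\UU}{\mathcal U}
\newcommand{\TT}{\mathsf T}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}

\allowdisplaybreaks
\title{\textbf{Estimation for the damping factor of an SPDE in two space dimensions
from observations at unknown sites and times}}
\author{Claude}
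\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear parabolic stochastic partial differential equation (SPDE) in two space
dimensions, driven by a $Q$-Wiener process with damping parameter $\alpha\in(0,2)$,
is recorded at $m$ sites and $N$ times.
We ask how well $\alpha$ can be estimated from the table of recorded values alone,
when the sites and the times are unknown and the rows and columns come in arbitrary order.
For separated interior sites and separated times, we construct an estimator whose error is
of order $1/\sqrt{mN}$, provided that $N=\OO(m)$ and $m$ is at most polynomial in $N$.
No estimator has a better rate, even if it is told the sites and the times.

\begin{center}
\textbf{Keywords and phrases}
\end{center}
Damping factor, high frequency spatio-temporal data, incidental parameters, minimax rate,
stochastic partial differential equations, unknown sampling design.
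\end{abstract}

\section{Introduction}
Our model is the linear parabolic SPDE
\begin{align}
\dd X_t(y,z)
&=\biggl\{\theta_2\biggl(\frac{\pd^2}{\pd y^2}+\frac{\pd^2}{\pd z^2}\biggr)
+\theta_1\frac{\pd}{\pd y}+\eta_1\frac{\pd}{\pd z}+\theta_0\biggr\}X_t(y,z)\dd t
\nonumber\\
&\qquad+\sigma\dd W_t^Q(y,z),\quad (t,y,z)\in[0,1]\times D,
\label{spde}
\end{align}
on $D=(0,1)^2$, started from $X_0=\xi$ and set to zero on $\pd D$.
All coefficients are unknown. The parameter of interest is the damping parameter $\alpha$
of the $Q$-Wiener process \eqref{QW}, which governs the smoothness of the solution.

For inference on such equations from high frequency data, we refer to
Bibinger and Trabs \cite{BT}, Chong \cite{Chong} and Hildebrandt and Trabs \cite{HT}.
Bossert \cite{Bossert} estimated $\alpha\in(0,1)$ from temporal increments at $N$
equidistant times and $m=\OO(N^\rho)$ sites, $\rho<(1-\alpha)/4$.
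Tonaki et al.\,\cite{TKU2024,TKU2025} reached the rate $1/\sqrt{mN}$ for $\alpha\in(0,2)$
and $m\asymp N$ by comparing squared space-time increments on two regular grids,
and refined the estimator in \cite{TKU2026}.
Their formula contains neither a coefficient of \eqref{spde} nor a mesh size.
It does, however, depend on one grid being an exact parabolic dilation of the other.
This raises the question whether any knowledge of the sampling design is needed.

Spatial statistics gives partial answers. Loh \cite{Loh} estimated the smoothness of a
Gaussian field from irregular sites with known coordinates.
Anderes and Stein \cite{AS} and Anderes and Chatterjee \cite{AC} allowed an unknown smooth
deformation of a known grid. Sampson and Guttorp \cite{SG} fitted a planar configuration to
the sample covariances of repeated measurements, and we borrow this idea.
We know of no earlier convergence rate for the smoothness when the sites are arbitrary and
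unknown. Their $2m$ coordinates are incidental parameters in the sense of Neyman and Scott
\cite{NS}. In panel models such parameters typically cause a bias of order $1/N$, which
exceeds $1/\sqrt{mN}$ for $m\gg N$ and must be corrected,
see Hahn and Newey \cite{HN} and Dhaene and Jochmans \cite{DJ}.

In this paper, we show that the design is not needed.
From the $m\times N$ table of observations, with no coordinates, time stamps or ordering,
$\alpha$ can be estimated at the rate $1/\sqrt{mN}$, and this rate is minimax optimal even for
a known design. The result holds for every $\alpha\in(0,2)$.
It contains the regime $m\asymp N$ of \cite{TKU2024,TKU2025,TKU2026} and lets $m$ grow
like any larger power of $N$.
The dilation of the grid is replaced by a rigidity property of the plane:
no small displacement of a suitable cluster of sites can imitate a change of $\alpha$.

Section \ref{sec2} constructs the estimator and states the upper and lower bounds.
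Section \ref{sec3} contains the proofs.

\section{Main results}\label{sec2}
\subsection{Setting and notation}
Write $x=(y,z)$ and let $-A_\theta$ be the differential operator in \eqref{spde}.
Put $\kappa=\theta_1/\theta_2$, $\eta=\eta_1/\theta_2$,
$\Gamma_0=(\kappa^2+\eta^2)/4-\theta_0/\theta_2$ and $g(x)=\ee^{-(\kappa y+\eta z)/2}$.
For $l=(l_1,l_2)\in\mathbb N^2$, the eigenpairs of $A_\theta$ are
\begin{equation*}
e_l=g\varphi_l,\quad \varphi_l(x)=2\sin(\pi l_1y)\sin(\pi l_2z),\quad
\lambda_l=\theta_2(\pi^2|l|^2+\Gamma_0).
\end{equation*}
The $e_l$ are orthonormal in $L^2(D,g^{-2}\dd x)$, whose norm we denote by $\|\cdot\|$.
As in \cite{TKU2024}, the noise is
\begin{equation}\label{QW}
W_t^Q=\sum_l\mu_l^{-\alpha/2}e_l\,w_l(t),\quad \mu_l=\pi^2|l|^2+\mu_0,
\end{equation}
with independent standard Wiener processes $w_l$, and $X$ is the mild solution.
The parameter $(\theta_0,\theta_1,\eta_1,\theta_2,\sigma,\mu_0,\alpha)$ lies in a compact set
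$\Xi$ on which $\theta_2,\sigma,\lambda_{1,1},\mu_{1,1}>0$ and
$\alpha\in\Xi_\alpha=[\underline\alpha,\overline\alpha]\subset(0,2)$.

We observe the matrix $\mathbb X=(X_{t_i}(x_j))_{j\le m,\,i\le N}$.
The sites $x_j$ and the times $t_i$ are deterministic, unknown and numbered arbitrarily.
We fix $L\ge1$, $b\in(0,1/2)$ and an integer $n\ge0$, and impose three conditions.
\begin{description}
\item[{[A1]}] $\xi$ is deterministic and $\|A_\theta^{3/2}\xi\|\le L$.
\item[{[A2]}] The sites lie in $[b,1-b]^2$ and are at least $1/(L\sqrt m)$ apart.
The times lie in $[1/(LN),1]$ and are at least $1/(LN)$ apart.
\item[{[A3]}] $N\le Lm$ and $m\le LN^{2n+1}$.
\end{description}
The design may have holes of any shape. The case $n=0$ of [A3] is $m\asymp N$.

We next describe the local model.
Let $\GG=\{-40,\ldots,40\}^2$ and $k=81^2$. We index $\RR^k$ by $\GG$, with standard basis
$(\mathbf e_a)$, and write $\Sy$ for the symmetric $k\times k$ matrices with the Frobenius norm.
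A \emph{configuration} is a family $u=(u_a)$ of points of $\RR^2$ indexed by $\GG$ or by a subset
of $\GG$. The reference configuration is $u^0=(a)_{a\in\GG}$.
Let $\mathcal P_q(u)$ be the space of vectors $(P(u_a))_a$, where $P$ is a polynomial of degree at
most $q$, and let $V_q(u)=\mathcal P_q(u)^\perp$. Define
\begin{equation*}
K_\alpha(x)=\frac{|x|^{2\alpha}-|x|^2}{\alpha-1},\quad K_1(x)=|x|^2\log|x|^2 .
\end{equation*}
Away from the origin, the Fourier transform of $K_\alpha$ is $C_\alpha|\omega|^{-2-2\alpha}$ with
$C_\alpha=4^{1+\alpha}\pi\alpha\Gamma(1+\alpha)/\Gamma(2-\alpha)>0$. We set
\begin{equation}\label{energy}
\En_{\alpha,u}(\nu)=\frac{C_\alpha}{4\pi^2}\int_{\RR^2}
\Bigl|\sum_a\nu_a\ee^{\ii\omega\cdot u_a}\Bigr|^2\frac{\dd\omega}{|\omega|^{2+2\alpha}}.
\end{equation}
This is finite exactly when $\nu\in V_{\lfloor\alpha\rfloor}(u)$, and then it equals
$\sum_{a,a'}\nu_a\nu_{a'}K^\circ_\alpha(u_a-u_{a'})$, where $K_\alpha^\circ=K_\alpha$ for
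$\alpha\ge1$ and $K_\alpha^\circ(x)=|x|^{2\alpha}/(\alpha-1)$ for $\alpha<1$.
These are standard facts on generalized covariances, see Matheron \cite{Matheron} and
Wendland \cite[Chapter 8]{Wendland}.
For distinct points the form is positive definite. We then let $\Omega_{\alpha,u}\in\Sy$ be its
inverse on $V_{\lfloor\alpha\rfloor}(u)$, extended by zero on $\mathcal P_{\lfloor\alpha\rfloor}(u)$.

These objects are invariant under isometries of the plane.
We therefore normalize $u_{(0,0)}=0$ and $u_{(1,0)}\in\RR\times\{0\}$.
Among normalized configurations, let $\UU$ be an open neighborhood of $u^0$ on which the points
are distinct and $\dim\mathcal P_7(u)=36$.
For $\vartheta=(\alpha,u)\in\mathcal V=(0,2)\times\UU$, let
$K_\vartheta=(K_\alpha(u_a-u_{a'}))_{a,a'}$, and let $\Pi_u$ be the orthogonal projection onto $V_7(u)$.

\subsection{Estimation of the damping parameter $\alpha$}
A \emph{tuple} is a family $J=(j_a)_{a\in\GG}$ of distinct row indices. We put
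\begin{equation*}
S_J=\biggl(\frac1N\sum_{i=1}^NX_{t_i}(x_{j_a})X_{t_i}(x_{j_{a'}})\biggr)_{a,a'} .
\end{equation*}
The Gaussian law of $\mathbb X$ is nondegenerate (see Section \ref{sec-lower}), so $S_J$ is
almost surely invertible for $N\ge k$.

The construction is motivated as follows. If the sites of $J$ are close together, then
for a suitable scale $s$, the matrix $S_J/s$ is approximately some $K_\vartheta$ plus terms that
are polynomial in the positions. These terms may be much larger than $K_\vartheta$, and they
remain random as $N\to\infty$. Multiplication by $\Pi_u$ removes them.
Thus $sS_J^{-1}$ should lie near
\begin{equation*}
\mathcal A_\vartheta=\{\Omega\in\Sy:(\Omega K_\vartheta-I)\Pi_u=0\}.
\end{equation*}
This affine space contains $\Omega_\vartheta$. Since $K_\vartheta$ is injective on $V_7(u)$, the
linear map $\ell_\vartheta:\Sy\ni\Omega\mapsto\Omega K_\vartheta\Pi_u$ has constant rank.
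Hence its pseudo-inverse $\ell_\vartheta^+$ and the orthogonal projection $\pi_\vartheta$ onto
$\mathcal A_\vartheta$ are smooth in $\vartheta$, and
$\mathcal M=\{(\vartheta,\Omega):\vartheta\in\mathcal V,\ \Omega\in\mathcal A_\vartheta\}$ is a
manifold. The rigidity property is the following.

\begin{prop}\label{prop1}
The set $\mathcal K=\{\Omega_{\alpha,u^0}:\alpha\in\Xi_\alpha\}$ is compact.
There are an open set $\mathcal M_0\subset\mathcal M$ containing
$((\alpha,u^0),\Omega_{\alpha,u^0})$ for all $\alpha\in\Xi_\alpha$, an open set $O\subset\Sy$ and
a smooth map $\Theta:O\to\mathcal V$ such that $\Omega\in O$ and $\Theta(\Omega)=\vartheta$ for
every $(\vartheta,\Omega)\in\mathcal M_0$.
\end{prop}

Let $\Phi$ be the $\alpha$-component of $\Theta$. We shall average $\Phi(sS_J^{-1})$ over the
tuples that look like $u^0$. Choose $[0,1]$-valued functions $\chi,\chi_1\in C_c^\infty(O)$
such that $\chi=1$ near $\mathcal K$, $\chi_1=1$ on $\mathrm{supp}\,\chi$, and
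$\mathrm{supp}\,\chi_1$ lies within distance $\epsilon_0$ of $\mathcal K$.
The scale $s$ runs through $\gamma^{\mathbb Z}$.
The constants $\epsilon_0>0$ and $\gamma>1$ are fixed in Step 1 of Section \ref{sec-upper}.
All these choices involve only $\Xi_\alpha$.

For $n\ge1$ we also need bias corrections. For $h\in\RR^k$ and smooth $f:\Sy\to\RR^k$, set
\begin{equation*}
\mathcal L_hf(\Omega)=(k+1)f(\Omega)^\TT\Omega h+\sum_{a,a'}\Omega_{aa'}\,
\dd f_a(\Omega)\bigl[\Omega h\mathbf e_{a'}^\TT+\mathbf e_{a'}h^\TT\Omega\bigr].
\end{equation*}
For a smooth function $\Psi$ on $\mathcal V\times\Sy$, define the $k\times k$ matrix
\begin{equation*}
F^\Psi(\vartheta,\Omega)=(\ell_\vartheta^+)^*\int_0^1
\nabla_\Omega\Psi\bigl(\vartheta,(1-\tau)\pi_\vartheta\Omega+\tau\Omega\bigr)\dd\tau .
\end{equation*}
Since $\Omega-\pi_\vartheta\Omega=\ell_\vartheta^+((\Omega K_\vartheta-I)\Pi_u)$, we have
\begin{equation}\label{hadamard}
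\Psi(\vartheta,\Omega)-\Psi(\vartheta,\pi_\vartheta\Omega)
=\sum_a(F^\Psi\mathbf e_a)^\TT(\Omega K_\vartheta-I)\Pi_u\mathbf e_a .
\end{equation}
Put $\mathcal T\Psi=\sum_a\mathcal L_{K_\vartheta\Pi_u\mathbf e_a}(F^\Psi\mathbf e_a)$, where
$\mathcal L$ acts in $\Omega$. Starting from $\Psi_0(\vartheta,\Omega)=\chi(\Omega)(\Phi(\Omega)-\alpha)$, define
\begin{equation*}
B_p(\Omega)=\chi_1(\Omega)\,\mathcal T\Psi_{p-1}(\Theta(\Omega),\Omega),\quad
\Psi_p=\mathcal T\Psi_{p-1}-B_p,\quad p\ge1 .
\end{equation*}
The functions $\chi\Phi$ and $B_p$ are extended by zero outside $O$.

Let $\widehat s$ be the least element of $\gamma^{\mathbb Z}$ with
$\sum_{s\le\widehat s}\sum_J\chi(sS_J^{-1})\ge m/(2k)$, where $J$ runs through all tuples.
Our estimator is
\begin{equation*}
\widehat\alpha_n=
\frac{\displaystyle\sum_{s\le\widehat s}\sum_J
\Bigl(\chi\Phi-\sum_{p=1}^nN^{-p}B_p\Bigr)(sS_J^{-1})}
{\displaystyle\sum_{s\le\widehat s}\sum_J\chi(sS_J^{-1})},
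\end{equation*}
and $\widehat\alpha_n=1$ if $\widehat s$ does not exist.
It is invariant under permutations of the rows and of the columns of $\mathbb X$.

\begin{thm}\label{th1}
Let $m,N\to\infty$ subject to [A3]. Then
\begin{equation*}
\sqrt{mN}(\widehat\alpha_n-\alpha)=\OO_\PP(1),
\end{equation*}
uniformly over the parameters in $\Xi$, the initial values satisfying [A1] and the designs
satisfying [A2].
\end{thm}

\begin{thm}\label{th2}
Let $\Xi$ have an interior point and let $\xi=0$. There is $c>0$ such that, for all large
$m,N$ satisfying [A3], every design satisfying [A2] and every estimator $T$, which may
depend on the design,
\begin{equation*}
\sup_\Xi\PP\bigl(\sqrt{mN}\,|T-\alpha|\ge c\bigr)\ge\frac14 .
\end{equation*}
\end{thm}

\begin{rmk}
\
\begin{enumerate}
\item[(1)] The diffusivity and the volatility behave differently. Multiplying
$(\theta_0,\theta_1,\eta_1,\theta_2,\sigma^2)$ by $\tau>1$ and dividing all times by $\tau$
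preserves the law of $\mathbb X$, so $\theta_2$ and $\sigma$ are not even identifiable.
\item[(2)] The $Q_1$-Wiener process of \cite{TKU2025} is the case $\mu_0=\Gamma_0$, up to a
constant factor. Hence Theorem \ref{th1} covers it.
\item[(3)] The estimator establishes an attainable rate and is not meant for computation,
since it sums over all tuples of $81^2$ sites. For this reason we report no simulations.
A practical estimator, a limit distribution and the regime $m\ll N$ remain open.
\end{enumerate}
\end{rmk}

\section{Proofs}\label{sec3}
Constants in $\lesssim$, $\asymp$ and $\OO$ may depend on $\Xi,L,b,n$ and on constants
fixed earlier. They do not depend on $m$, $N$, the parameter, $\xi$ or the design, and all
limits are uniform in the same sense. We write $\delta=m^{-1/2}$ and
$\check f(x)=(2\pi)^{-2}\int\ee^{\ii\omega\cdot x}f(\omega)\dd\omega$.

\subsection{The local model}
For a $2\times2$ matrix $M$ and the second difference
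$\nu^d=\mathbf e_{-d}-2\mathbf e_0+\mathbf e_d$, $d\in\GG$, we have
\begin{equation}\label{second}
\En_{\alpha,Mu^0}(\nu^d)=\frac{2(4^\alpha-4)}{\alpha-1}|Md|^{2\alpha},
\end{equation}
where the constant is positive and is defined by continuity at $\alpha=1$.

Fix a smooth, radial, radially nondecreasing function $\psi$ that equals $0$ for
$|\omega|\le1/2$ and $1$ for $|\omega|\ge1$.
Let $\En^\epsilon_{\alpha,u}$ be \eqref{energy} with the extra factor $\psi(\omega/\epsilon)$.
It increases to $\En_{\alpha,u}$ as $\epsilon\downarrow0$.
Its kernel $H_\alpha^\epsilon$ is radial, uniformly continuous and vanishes at infinity,
and it depends continuously on $\alpha$ in the supremum norm.

Let $\alpha\in\Xi_\alpha$, $\emptyset\ne G\subset\GG$ and $u=(u_a)_{a\in G}$.
We call a positive definite $S\in\Sy$ \emph{$\epsilon$-adapted} to $(\alpha,u)$ if
\begin{enumerate}
\item[(i)] $\nu^\TT S\nu\ge\En^\epsilon_{\alpha,u}(\nu|_G)-\epsilon|\nu|^2$ for all $\nu\in\RR^k$;
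\item[(ii)] $\nu^\TT S\nu\le\En_{\alpha,u}(\nu)+\epsilon|\nu|^2$ whenever $\nu$ is supported on $G$
and $\nu\in V_q(u)$ for some $q\in\{0,1\}$ with $q+1-\alpha\ge\epsilon$.
\end{enumerate}
The condition becomes stronger as $\epsilon$ decreases.

\begin{lem}\label{lem1}
The map $\vartheta\mapsto\Omega_\vartheta$ is continuous on $\Xi_\alpha\times\UU$.
Moreover, let $\UU_1\subset\UU$ be a compact neighborhood of $u^0$ and let $r>0$.
For sufficiently small $\epsilon$, every $S$ that is $\epsilon$-adapted to some $(\alpha,u)$
has the following properties.
\begin{enumerate}
\item[(1)] If $u\in\UU_1$, then $|S^{-1}-\Omega_{\alpha,u}|\le r$.
\item[(2)] If $\mathrm{dist}(S^{-1},\mathcal K)\le\epsilon$, then $G=\GG$ and $u$ is congruent to
an element of $\UU_1$.
\end{enumerate}
\end{lem}

\begin{proof}[\bf{Proof}]
\textbf{Step 1:}
We first study limits. Let $S_j$ be $\epsilon_j$-adapted to $(\alpha_j,u^j)$, with $G$ fixed,
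$\epsilon_j\to0$, $\alpha_j\to\alpha$ and $S_j^{-1}\to\Omega$. The dual form
$\En'(\nu)=\sup_f(2\nu^\TT f-f^\TT\Omega f)$ is finite exactly on $(\ker\Omega)^\perp$.
Along a subsequence, each difference $u^j_a-u^j_{a'}$ converges or tends to infinity.
Let $G'$ be a maximal set of indices with convergent differences, and let $u$ be the limit of
$(u_a^j)_{a\in G'}$ after translation. Then
\begin{equation}\label{lower}
\En'(\nu)\ge\En_{\alpha,u}(\nu|_{G'}),\quad\nu\in\RR^k .
\end{equation}
Indeed, we may assume $\nu=\Omega f$. Then $\nu_j=S_j^{-1}f\to\nu$ and
$\nu_j^\TT S_j\nu_j\to\En'(\nu)$. Apply (i) and $\En^{\epsilon_j}\ge\En^\epsilon$ for a fixed $\epsilon$.
The cross terms between $G'$ and $G\setminus G'$ tend to zero, and the part on $G\setminus G'$ is
nonnegative. Letting $j\to\infty$ and then $\epsilon\downarrow0$ gives \eqref{lower}.

If $G'=\GG$, let $V^*$ be a subsequential limit of the spaces $V_q(u^j)$,
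$q=\lfloor\alpha\rfloor$. Then
\begin{equation}\label{equal}
\En'=\En_{\alpha,u}<\infty\quad\text{on }V^* .
\end{equation}
To see this, take $V_q(u^j)\ni\nu_j\to\nu$. The kernel formula for \eqref{energy} gives
$\En_{\alpha_j,u^j}(\nu_j)\to\En_{\alpha,u}(\nu)$; for $q=1$ it holds with $K_{\alpha_j}$ on
both sides of $\alpha_j=1$. Now combine (ii) with
$\nu_j^\TT S_j\nu_j\ge2\nu_j^\TT f-f^\TT S_j^{-1}f$, and use \eqref{lower}.

\textbf{Step 2:}
Suppose that $u^j\to u\in\UU$. By (i), $S_j^{-1}$ is bounded. Since $V^*=V_q(u)$,
\eqref{lower} and \eqref{equal} show that every limit point is $\Omega_{\alpha,u}$.
We may apply this to $S_j=(\Omega_{\alpha_j,u^j}+\tau_jI)^{-1}$ with small $\tau_j\to0$.
This matrix is $\epsilon_j$-adapted by Dini's argument, because its form increases to
$\En_{\alpha_j,u^j}$ as $\tau_j\downarrow0$. Continuity follows, and then so does (1).

\textbf{Step 3:}
For (2), it suffices to show that $\Omega=\Omega_{\alpha',u^0}$ in Step 1 forces $G'=\GG$ and $u$
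congruent to $u^0$. Here $\En'=\En_{\alpha',u^0}$.
By \eqref{lower}, the indicator of $G'$ belongs to $\ker\Omega\subset\mathcal P_1(u^0)$.
An affine function on $\GG$ with values in $\{0,1\}$ is constant, so $G'=\GG$.

Let $\alpha<1$. Then \eqref{equal} gives $\alpha'<1$ and
$|u_a-u_{a'}|^{2\alpha}/(1-\alpha)=|a-a'|^{2\alpha'}/(1-\alpha')$.
A unit square of $\GG$ is thus sent to a rhombus, and the parallelogram law gives
$2^{\alpha'/\alpha}=2$. Hence $\alpha=\alpha'$ and all distances agree.

Let $\alpha\ge1$. By \eqref{lower}, $\mathcal P_1(u)\subset\ker\Omega\subset\mathcal P_1(u^0)$,
so $u=Mu^0$ up to translation. Since $\En'$ is positive definite, \eqref{equal} excludes $M=0$.
Thus $\ker\Omega$ contains a nonconstant vector, and $\alpha'\ge1$.
As $\dim V^*\ge k-3$, we get $V^*=V_1(u^0)$.
Using \eqref{second} and \eqref{equal} with $d=(1,0),(2,0),(0,1),(1,1)$, we find that
$\alpha=\alpha'$ and that $M$ is orthogonal.
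\end{proof}

\begin{proof}[\bf{Proof of Proposition \ref{prop1}}]
By Lemma \ref{lem1}, the points $((\alpha,u^0),\Omega_{\alpha,u^0})$, $\alpha\in\Xi_\alpha$, form a
compact subset of $\mathcal M$. The map $(\vartheta,\Omega)\mapsto\Omega$ is injective on this
set, since $\En_{\alpha,u^0}(\nu^{2d})/\En_{\alpha,u^0}(\nu^d)=4^\alpha$.
We show that it is an immersion at each of these points. It then embeds an open neighborhood
$\mathcal M_0$, and $\Theta$ is obtained by composing a tubular retraction with the inverse.

\textbf{Step 1:}
Put $q=\lfloor\alpha\rfloor$ and $\Omega=\Omega_{\alpha,u^0}$. Take a curve in $\mathcal M$
through this point with velocity $(\dot\alpha,v,0)$. We must show that $\dot\alpha=0$ and $v=0$.
Along the curve let $K$ be the matrix of the kernels $K_\cdot$ if $q=1$, and of the kernels
$K^\circ_\cdot$ if $q=0$. This choice does not affect $K\Pi_u$.
Extend $\nu\in V_7(u^0)$ along the curve as $\Pi_u\nu$. Differentiation gives
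\begin{equation*}
\Omega\dot K\nu=(I-\Omega K)\dot\nu .
\end{equation*}
Pairing with $\ker\Omega$ shows that $\dot\nu\in V_q(u^0)$, so the right-hand side vanishes.
Therefore
\begin{equation}\label{lin}
(\nu')^\TT\dot K\nu=0,\quad\nu'\in V_q(u^0),\ \nu\in V_7(u^0).
\end{equation}
If $q=1$, differentiating $\sum_a\nu_au_a=0$ also gives $\sum_a\nu_av_a=0$. In that case both
components of $v$ lie in $\mathcal P_7(u^0)$.

\textbf{Step 2:}
Consider a row or a column of $\GG$, or one of the diagonals $\{(i,i)\}$ and $\{(i,i+1)\}$.
Write it as $a(i)=a(0)+id$, where $i$ ranges over an interval containing $[-39,39]$.
Put $\mathsf k(i,j)=\dot K_{a(i)a(j)}$ and $\mathsf v(i)=d\cdot v_{a(i)}/|d|^2$.
If $K(td)$ denotes the kernel chosen in Step 1, then
\begin{equation}\label{line}
\mathsf k(i,i+t)=\dot\alpha\,\pd_\alpha K(td)+(\mathsf v(i+t)-\mathsf v(i))\,\pd_tK(td),\quad t\ne0 .
\end{equation}
We claim that $\mathsf v$ and $\mathsf k$ are polynomials of degrees at most $15$ and $16$.

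Let $E$ be interpolation by a polynomial of degree $q$ at the nodes $0,\ldots,q$.
By \eqref{lin}, the rows of the symmetric matrix $(I-E)\mathsf k(I-E)^\TT$ are polynomials of
degree at most $7$. So this matrix is a polynomial in $(i,j)$ of degree at most $14$.
It differs from $\mathsf k$ by $f_0(i)+f_0(j)+if_1(j)+jf_1(i)$ for some functions $f_0,f_1$,
with $f_1=0$ if $q=0$. Eliminating $f_0$ by $\mathsf k(i,i)=0$, we get
\begin{equation*}
\mathsf k(i,j)=P(i,j)+(i-j)(f_1(j)-f_1(i)),\quad\deg P\le14 .
\end{equation*}
Compare this with \eqref{line} for $t=1$.
If $q=0$, then $\pd_tK(td)\ne0$, so $\mathsf v(i+1)-\mathsf v(i)$ is a polynomial of degree at most $14$.
If $q=1$, then $\mathsf v$ has degree at most $7$, so $f_1(i+1)-f_1(i)$ is a polynomial of degree
at most $14$. The claim follows in both cases.

\textbf{Step 3:}
Setting $i=0$ in \eqref{line}, we obtain for the integers $0<|t|\le39$
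\begin{equation}\label{zeros}
\varpi(t)\Bigl\{c_1\dot\alpha\log|t|+c_2\dot\alpha+c_3\frac{\mathsf v(t)-\mathsf v(0)}t\Bigr\}=P_1(t).
\end{equation}
Here $c_1c_3\ne0$, $P_1$ is a polynomial of degree at most $16$, and $\varpi(t)$ equals
$|t|^{2\alpha}$ for $\alpha\ne1$ and $t^2\log|t|$ for $\alpha=1$.
A nonzero sum $\sum_jp_j(\tau)\ee^{\beta_j\tau}$, with real polynomials $p_j$ and distinct real
$\beta_j$, has fewer than $\sum_j(1+\deg p_j)$ real zeros \cite[Part V, Problem 75]{PS}.
With $|t|=\ee^\tau$, this number is at most $1+15+17=33$ for \eqref{zeros} on each half-line.
Hence \eqref{zeros} holds for all real $t\ne0$.
The behavior as $t\to0$ gives $\dot\alpha=0$. Since $\varpi$ is not a rational function on
$\RR\setminus\{0\}$, $\mathsf v$ is constant.

The rows and columns now give $v_{(i,j)}=(v_1(j),v_2(i))$. The two diagonals show that
$v_1(i)+v_2(i)$ and $v_1(i+1)+v_2(i)$ are constant. So $v$ is an infinitesimal rigid motion,
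and our normalization forces $v=0$.
\end{proof}

\subsection{Comparison of the SPDE with the local model}
We absorb the factor $g$ into a conformal change of coordinates.
Identify $x$ with $y+\ii z$, and let $\phi$ be a primitive of $\ee^{-\beta x}$,
$\beta=(\kappa-\ii\eta)/(2\alpha)$. Then $|\phi'|^\alpha=g$ and
\begin{equation*}
\Upsilon(x,x')=\frac{|\phi(x)-\phi(x')|^2}{|x-x'|^2}
=|\phi'(x)\phi'(x')|\,\biggl|\frac{\sinh(\beta(x-x')/2)}{\beta(x-x')/2}\biggr|^2 .
\end{equation*}
Near the diagonal, $\Upsilon$ is smooth and positive, and
\begin{equation}\label{conf}
\Upsilon(x,x')^\alpha=g(x)g(x')+\OO(|x-x'|^2).
\end{equation}
There is $d_0>0$ such that $\phi$ is uniformly bi-Lipschitz on subsets of $D$ of diameter at
most $d_0$. With $c_*=\sigma^2/(2\theta_2C_\alpha)$, we attach to a tuple and a scale the configuration
\begin{equation*}
u_a^{J,s}=(c_*/s)^{1/(2\alpha)}\phi(x_{j_a}).
\end{equation*}

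Write $\nu(f)=\sum_a\nu_af(x_{j_a})$. Suppose that $\nu\in V_q(u^{J,s})$, $|\nu|\le1$, and $\nu$ is
carried by sites within distance $\OO(\delta)$ of each other.
If $\Lambda\ge1$ and the derivatives of $f$ of order $j\le q+1$ are bounded by $A\Lambda^j$ within
distance $\OO(\delta)$ of these sites, Taylor's formula in the coordinate $\phi$ gives
\begin{equation}\label{taylor}
|\nu(f)|\lesssim A\min(1,\Lambda\delta)^{q+1}.
\end{equation}

The mean of $X_t$ is $\overline X_t=\ee^{-tA_\theta}\xi$, and
$\cov[X_t(x),X_{t'}(x')]=g(x)g(x')(R_{|t-t'|}-R_{t+t'})(x,x')$, where
\begin{equation*}
R_t(x,x')=\sum_l\mathsf f_t(\pi l)\varphi_l(x)\varphi_l(x'),\quad
\mathsf f_t(\omega)=\frac{\sigma^2\psi_0(\omega)\,\ee^{-\theta_2(|\omega|^2+\Gamma_0)t}}
{2\theta_2(|\omega|^2+\Gamma_0)(|\omega|^2+\mu_0)^\alpha}.
\end{equation*}
Here $\psi_0$ is a smooth radial cutoff that equals $1$ for $|\omega|^2\ge2\pi^2$ and is supported
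where $|\omega|^2+\Gamma_0$ and $|\omega|^2+\mu_0$ are bounded below by a positive constant.
For the radial functions $\mathsf f$ used below, Poisson summation gives
\begin{equation}\label{poisson}
\sum_l\mathsf f(\pi l)\varphi_l(x)\varphi_l(x')=\check{\mathsf f}(x-x')+\sum_{x''}\pm\check{\mathsf f}(x-x''),
\end{equation}
where $x''$ runs through the other images of $x'$ under reflections in the sides of $D$.
We work in $[b/2,1-b/2]^2$, where $|x-x''|\ge b$.

Split $\mathsf f_t$ smoothly into dyadic pieces at frequencies $\Lambda=1,2,4,\ldots$.
By \eqref{poisson} and integration by parts, the corresponding pieces of $R_t$ satisfy, for all
$j$, $M$ and $t\le2$,
\begin{equation}\label{dyadic}
|\nabla_x^jR_{t,\Lambda}(x,x')|\lesssim\Lambda^{j-2\alpha}\bigl(1+\Lambda|x-x'|+\Lambda\sqrt t\bigr)^{-M}.
\end{equation}
For the same reason, the image terms of $R_t$ add up to a smooth function.

\begin{lem}\label{lem2}
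Let $s\asymp\delta^{2\alpha}$, let the sites of $J$ have diameter $\OO(\delta)$, and let
$\nu\in V_7(u^{J,s})$ with $|\nu|\le1$. Then $\mathsf c_t(x')=s^{-1}g(x')\nu(gR_t(\cdot,x'))$ satisfies
\begin{align}
|\mathsf c_t(x')|&\lesssim(1+m|x'-x_{j_0}|^2+mt)^{\alpha-4},\label{decay}\\
\mathsf c_0(x_{j_a})&=(K_{\alpha,u^{J,s}}\nu)_a+\OO(1/m).\label{local}
\end{align}
\end{lem}

\begin{proof}[\bf{Proof}]
Summing \eqref{taylor} and \eqref{dyadic} over $\Lambda$ gives \eqref{decay}.
For \eqref{local}, we may discard kernels on which $\nu$ is $\OO(\delta^{2\alpha+2})$.
Smooth kernels give $\OO(\delta^8)$ and can be discarded.
The function $\mathsf f_0-c_*C_\alpha\psi(\omega)|\omega|^{-2-2\alpha}$ is a symbol of order $-4-2\alpha$.
It contributes $\sum_\Lambda\Lambda^{-2\alpha-2}\min(1,\Lambda\delta)^8\lesssim\delta^{2\alpha+2}$.
The inverse transform of $C_\alpha\psi(\omega)|\omega|^{-2-2\alpha}$ is $K_\alpha$ minus its
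convolution with a Schwartz function. We are left with $c_*g(x)g(x')K_\alpha(x-x')$.

By \eqref{conf}, we may replace $g(x)g(x')$ by $\Upsilon^\alpha$. Indeed,
$K_\alpha(x)=\delta^{2\alpha}K_\alpha(x/\delta)+c_\delta|x|^2$ with $c_\delta=\OO(\delta^{-2})$,
so the error is $\OO(\delta^{2\alpha+2})+\OO(\delta^6)$. Finally,
\begin{equation*}
\Upsilon^\alpha K_\alpha(x-x')=K_\alpha(\phi(x)-\phi(x'))-\frac{\Upsilon^\alpha-\Upsilon}{\alpha-1}|x-x'|^2 .
\end{equation*}
The last term is smooth. The matrix of $(c_*/s)K_\alpha(\phi(x)-\phi(x'))$ differs from
$K_{\alpha,u^{J,s}}$ by a quadratic polynomial in $u^{J,s}$, which $\nu$ annihilates.
\end{proof}

For $\rho>0$, join $a,a'\in\GG$ if $|x_{j_a}-x_{j_{a'}}|\le\rho\delta$. We call the connected
components of this graph the $\rho$-components of $J$.

\begin{lem}\label{lem3}
Let $s\asymp\delta^{2\alpha}$ and $\epsilon\in(0,1)$, and fix $\rho$ sufficiently large.
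With probability tending to one, $S_J/s$ is $\epsilon$-adapted to $(\alpha,u^{J,s}|_G)$ for
every tuple $J$ and every $\rho$-component $G$ of $J$.
\end{lem}

\begin{proof}[\bf{Proof}]
We use two facts on a centered Gaussian vector $Z$ whose covariance has operator norm $\varsigma^2$.
By Gaussian concentration, $|Z|$ differs from $(\EE|Z|^2)^{1/2}$ by more than $\varsigma(1+\tau)$
with probability at most $2\ee^{-\tau^2/2}$.
By Anderson's inequality \cite{Anderson}, $\PP(|Z+v|\le\tau)\le\PP(|Z|\le\tau)$ for every vector $v$.

\textbf{Step 1:}
Fix $J$, $G$, a unit vector $\nu$ and $\epsilon_1\in(0,1)$, and put $u=u^{J,s}|_G$.
Let $x_*$ be a site of $G$, and let $\Lambda=(c_*/s)^{1/(2\alpha)}|\phi'(x_*)|\asymp1/\delta$.
In law, $X=\overline X+X'+X''$ with independent centered fields $X'$ and $X''$, where $X'$
receives the fraction $\psi(\pi l/(\epsilon_1\Lambda))$ of the noise variance of mode $l$.
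By \eqref{poisson} and scaling, the analogue $R_0'$ of $R_0$ for $X'$ satisfies
\begin{equation*}
s^{-1}R_0'(x,x')=g(x_*)^{-2}H_\alpha^{\epsilon_1}(\Lambda(x-x'))+o(1).
\end{equation*}
On $G$ we have $\Lambda|x_{j_a}-x_{j_{a'}}|=|u_a-u_{a'}|+o(1)$ and $g(x_{j_a})=g(x_*)+o(1)$.
Let $v(\nu)$ be the stationary variance of $s^{-1/2}\nu(X'_t)$.
It follows that $v(\nu)=\En_{\alpha,u}^{\epsilon_1}(\nu)+o(1)$ if $\nu$ is supported on $G$.

\textbf{Step 2:}
For (i), take $\epsilon_1=\epsilon$. If $\rho$ is large, the cross terms between $G$ and its
complement are small, so $v(\nu)\ge\En^\epsilon_{\alpha,u}(\nu|_G)-\epsilon/4$ for large $m$.
The vector $Z=(s^{-1/2}\nu(X'_{t_i}))_i$ has covariances $\OO(\ee^{-cm|t_i-t_{i'}|})$ and variances
$v(\nu)+\OO(\ee^{-cmt_i})$. By [A2] and [A3], $\varsigma=\OO(1)$ and $\EE|Z|^2=Nv(\nu)+\OO(1)$.
Conditioning on $X''$ and using the two facts, we obtain (i) for this $\nu$, with
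$\epsilon/2$ to spare, outside an event of probability $\OO(\ee^{-cN})$.

\textbf{Step 3:}
Let $\nu$ and $q$ be as in (ii). By \eqref{taylor}, $|\nu(e_l)|\lesssim\min(1,|l|\delta)^{q+1}$.
Summing over the modes, we find that $s^{-1/2}\nu(X''_t)$ has variance $\OO(\epsilon_1^{2\epsilon})$.
For small $\epsilon_1$, Step 1 thus bounds the variance of $s^{-1/2}\nu(X_t)$ by
$\En_{\alpha,u}(\nu)+\epsilon/4$. The same summation bounds its covariances by
$\OO((1+m|t-t'|)^{-\epsilon})$, so that $\varsigma^2=\OO(N^{1-\epsilon})$.
By [A1] and the Cauchy--Schwarz inequality,
\begin{equation*}
s^{-1}\nu(\overline X_t)^2\lesssim\delta^{-2\alpha}\sum_l|l|^{-6}\min(1,|l|\delta)^{2q+2}
\lesssim\delta^{2\epsilon}\log(1/\delta).
\end{equation*}
Hence (ii) holds for this $\nu$, with $\epsilon/2$ to spare, outside an event of probability
$\OO(\exp(-cN^\epsilon))$.

With probability tending to one, all entries of $\mathbb X$ are at most $m$ in absolute value.
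All the forms involved then have norm $\OO(m^4)$, so it suffices to check $m^{-5}$-nets of the
relevant unit spheres. By [A3], the number of tuples and net points is polynomial in $N$.
A union bound finishes the proof.
\end{proof}

\subsection{Integration by parts}
The next lemma plays the role of the Stein--Haff identity for Wishart matrices \cite{Haff}.
It needs no law of large numbers for the low frequencies of $X$.

\begin{lem}\label{lem4}
Let $s\asymp\delta^{2\alpha}$, and let $\mathcal J$ be a deterministic set of tuples whose sites have
diameter $\OO(\delta)$. For $J\in\mathcal J$, fix $\nu_J\in V_7(u^{J,s})$ with $|\nu_J|\le1$ and a smooth
$f_J:\Sy\to\RR^k$. Assume that the $f_J$ are bounded in $C^1$ and supported in a fixed compact set.
Then, with $h_J=K_{\alpha,u^{J,s}}\nu_J$ and $\Omega_J=sS_J^{-1}$,
\begin{equation*}
\EE\biggl|\sum_{J\in\mathcal J}\Bigl\{f_J(\Omega_J)^\TT(\Omega_Jh_J-\nu_J)
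-\frac1N\mathcal L_{h_J}f_J(\Omega_J)\Bigr\}\biggr|\lesssim\sqrt{\frac mN}.
\end{equation*}
\end{lem}

\begin{proof}[\bf{Proof}]
By [A2], each site belongs to $\OO(1)$ tuples of $\mathcal J$. In particular, $\#\mathcal J\lesssim m$.

\textbf{Step 1:}
Fix $J$ and drop it from the notation. Let $Y$ be the $k\times N$ submatrix of $s^{-1/2}\mathbb X$,
with columns $Y_i$, so that $\Omega=N(YY^\TT)^{-1}$. Define $U(Y)=Y^\TT\Omega f(\Omega)\in\RR^N$.
This map vanishes near matrices of deficient rank, so it is smooth everywhere. We have
\begin{equation}\label{U}
|U|^2\lesssim N,\quad\sum_i(\nu^\TT Y_i)U_i=Nf^\TT\nu .
\end{equation}
Its derivative in a direction $H$ is
\begin{equation}\label{dU}
\dd U[H]=H^\TT\Omega f+Y^\TT\bigl(\dot\Omega f+\Omega\,\dd f[\dot\Omega]\bigr),\quad
\dot\Omega=-\frac1N\Omega(HY^\TT+YH^\TT)\Omega .
\end{equation}
Since $|\Omega Y|\lesssim\sqrt N$ on the support of $f$ and $Y^\TT\Omega Y/N$ is a projection, both
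terms are bounded operators in $H$. The second has rank at most $k$.
Let $H_i$ have $h$ as its $i$th column and zeros elsewhere.
Using $\sum_iY_iY_i^\TT=N\Omega^{-1}$ in \eqref{dU}, we obtain
\begin{equation}\label{div}
\sum_i(\dd U[H_i])_i=Nf^\TT\Omega h-\mathcal L_hf .
\end{equation}

\textbf{Step 2:}
Let $\zeta_{J,i}=\nu_J^\TT(Y_{J,i}-\EE Y_{J,i})$ and $\mathsf C=\cov[s^{-1/2}\mathbb X,\zeta]$, and let
$\mathbf U=(U_{J,i})$, regarded as a function of $s^{-1/2}\mathbb X$.
As $\overline\alpha<2$, the bound \eqref{decay} has a bounded sum over the sites and times.
By Schur's test, $\mathsf C$ and $\cov[\zeta]$ have bounded operator norms. So does $\dd\mathbf U$, by Step 1.

For a standard normal vector $Z$ and a Lipschitz vector field $F$, the second order Stein
formula \cite[Theorem 2.1]{BZ} states that
$\EE(Z^\TT F-\mathrm{div}F)^2=\EE|F|^2+\EE\,\tr((\dd F)^2)$.
We write $\mathbb X$ as an affine function of $Z$, so that $\zeta=\mathsf AZ$ for a matrix
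$\mathsf A$, and take $F=\mathsf A^\TT\mathbf U$. This gives
\begin{equation}\label{stein}
\EE\bigl(\zeta^\TT\mathbf U-\tr(\dd\mathbf U\,\mathsf C)\bigr)^2
=\EE\,\mathbf U^\TT\cov[\zeta]\mathbf U+\EE\,\tr\bigl((\dd\mathbf U\,\mathsf C)^2\bigr)\lesssim mN .
\end{equation}

\textbf{Step 3:}
It remains to evaluate the two terms on the left of \eqref{stein}.
By Lemma \ref{lem2}, $\cov[Y_{J,i'},\zeta_{J,i}]=h_J1_{\{i=i'\}}+E_{ii'}$, where
\begin{equation*}
|E_{ii'}|\lesssim\frac{1_{\{i=i'\}}}m+\frac{1_{\{i\ne i'\}}}{m^2(t_i-t_{i'})^2}+\frac1{m^2(t_i+t_{i'})^2}.
\end{equation*}
The row sums, the column sums and the diagonal sum of $(|E_{ii'}|)$ are $\OO(N/m)$.
So $E$ contributes $\OO(N/m)$ to the trace for each $J$: for the first term of \eqref{dU} use
the diagonal sum, and for the second use the operator norm and the rank bound. By \eqref{div},
\begin{equation*}
\tr(\dd\mathbf U\,\mathsf C)=\sum_J\bigl(Nf_J^\TT\Omega_Jh_J-\mathcal L_{h_J}f_J\bigr)+\OO(N).
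\end{equation*}

The Bramble--Hilbert lemma in the coordinate $\phi$ gives
$|\nu_J(\overline X_t)|\lesssim\delta^4\|\overline X_t\|_{H^5(D_J)}$, where $D_J$ is a disc of radius
$\OO(\delta)$ around the sites of $J$. These discs have bounded overlap, and
$\|\overline X_t\|_{H^5(D)}\lesssim1/t$ by [A1]. Hence
$\sum_{J,i}(\nu_J^\TT\EE Y_{J,i})^2\lesssim\delta^{8-2\alpha}N^2\lesssim1$.
Together with \eqref{U}, this shows that
\begin{equation*}
\zeta^\TT\mathbf U=N\sum_Jf_J^\TT\nu_J+\OO(\sqrt{mN}).
\end{equation*}
Insert both expressions in \eqref{stein}, and use $N\lesssim\sqrt{mN}$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}\label{sec-upper}
\textbf{Step 1:}
We first fix the constants of the estimator. By the continuity of $\Omega_\vartheta$, there are a
compact neighborhood $\UU_1$ of $u^0$ and $r>0$ such that
\begin{equation}\label{inM}
\vartheta\in\Xi_\alpha\times\UU_1,\ |\Omega-\Omega_\vartheta|\le r
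\quad\Longrightarrow\quad(\vartheta,\pi_\vartheta\Omega)\in\mathcal M_0 .
\end{equation}
Choose $\epsilon_0<\mathrm{dist}(0,\mathcal K)$ so that Lemma \ref{lem1}(2) holds with
$\epsilon=\epsilon_0$, and then choose $\chi$ and $\chi_1$.
After decreasing $r$, there is an open neighborhood $\UU_2\subset\UU_1$ of $u^0$ such that
$\chi(\Omega)=1$ whenever $\vartheta\in\Xi_\alpha\times\UU_2$ and $|\Omega-\Omega_\vartheta|\le r$.
Choose $\gamma>1$ with $\tau u^0\in\UU_2$ for $1\le\tau\le\gamma^{1/(2\underline\alpha)}$.

Let $\mathcal J_s$ be the deterministic set of tuples $J$ whose sites have diameter at most $d_0$
and for which $u^{J,s}$ is congruent to some $u\in\UU_1$. For such $J$, write $\vartheta_{J,s}=(\alpha,u)$.
If $s\asymp\delta^{2\alpha}$, the sites of such a tuple have diameter $\OO(\delta)$.

\textbf{Step 2:}
We next show that the design contains many approximate copies of $\GG$.
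Let $\mathcal X$ be any set of at least $m/2$ sites, and fix large integers $d$ and $p$.
Tile the plane by half-open squares of side $d^p\delta/(2L)$.
For large $m$, one of them contains at least $d^{2p}/(16L^2)$ points of $\mathcal X$.
Subdivide it $p$ times, each time into $d\times d$ children. A square of the last generation
contains at most one site. If every earlier square had a child disjoint from $\mathcal X$, the
count would be at most $(d^2-1)^p$. This is impossible when $p$ is large in terms of $d$ and $L$.
So there is a square of side $\asymp\delta$ all of whose children meet $\mathcal X$.

Inscribe a homothetic copy of $\GG$ in this square, and replace each point by a site of $\mathcal X$
in the same child. On the square, $\phi$ is a similarity up to a relative error $\OO(\delta)$.
For large $d$, we thus obtain a tuple $J$ and a scale
\begin{equation*}
s\in\mathcal S=\gamma^{\mathbb Z}\cap[C^{-1}\delta^{2\alpha},C\delta^{2\alpha}]
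\end{equation*}
such that $u^{J,s}$ is congruent to an element of $\UU_2$.
Removing its sites and repeating, we find at least $m/(2k)$ such pairs $(J,s)$.

\textbf{Step 3:}
We now identify the terms that enter the estimator. First apply Lemma \ref{lem3} with $s=\delta^{2\alpha}$.
Within a component, the points $u^{J,s}_a$ are separated by a constant that does not depend on $\rho$.
Hence $\En^1_{\alpha,u}(\nu|_G)\ge c|\nu|_G|^2$: bound the weight in the integral below by a smooth
bump on a large annulus, and use diagonal dominance.
Some component carries a fraction $1/k$ of $|\nu|^2$. So (i) with small $\epsilon$ gives
$\max_J|S_J^{-1}|\lesssim\delta^{-2\alpha}$ with probability tending to one.
Since $0\notin\mathrm{supp}\,\chi_1$, we may enlarge $C$ so that all terms with
$s<C^{-1}\delta^{2\alpha}$ vanish.

The set $\mathcal S$ has a bounded number of elements. Apply Lemmas \ref{lem3} and \ref{lem1} to each,
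with $\rho$ so large that every $J\in\mathcal J_s$ has a single component.
With probability tending to one, for all $s\in\mathcal S$,
\begin{equation}\label{good}
sS_J^{-1}\notin\mathrm{supp}\,\chi_1\ \ (J\notin\mathcal J_s),\qquad
|sS_J^{-1}-\Omega_{\vartheta_{J,s}}|\le r\ \ (J\in\mathcal J_s).
\end{equation}
We work on these events. The pairs found in Step 2 have weight one, so $\widehat s\in\mathcal S$. Therefore
\begin{equation}\label{error}
|\widehat\alpha_n-\alpha|\le\frac{2k}m\sum_{s\in\mathcal S}\biggl|\sum_{J\in\mathcal J_s}
\Bigl(\Psi_0-\sum_{p=1}^nN^{-p}B_p\Bigr)(\vartheta_{J,s},sS_J^{-1})\biggr| .
\end{equation}

\textbf{Step 4:}
We show that every $\Psi_p$ vanishes on $\mathcal M_0$. For $p=0$ this is Proposition \ref{prop1}.
Let $(\vartheta,\Omega)\in\mathcal M_0$ with $\Omega\notin\mathrm{supp}\,\chi$.
Then $\Psi_0$ vanishes near this point of $\mathcal V\times\Sy$.
If $\Psi_{p-1}$ does, then so does $\mathcal T\Psi_{p-1}$, because $\pi_\vartheta\Omega=\Omega$ and the
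projection is continuous. So does $B_p$, because $\Theta(\Omega)=\vartheta$ and $\Theta$ is continuous.
By induction, all $\mathcal T\Psi_p$ vanish at this point.
On $\mathcal M_0$ we thus have $\Psi_p=(1-\chi_1)\mathcal T\Psi_{p-1}=0$.

\textbf{Step 5:}
Finally, the definition of $\Psi_p$ gives
\begin{equation*}
\Psi_0-\sum_{p=1}^nN^{-p}B_p=\sum_{p=0}^nN^{-p}\Bigl(\Psi_p-\frac1N\mathcal T\Psi_p\Bigr)+N^{-n-1}\mathcal T\Psi_n .
\end{equation*}
At the arguments in \eqref{error}, we have $\Psi_p(\vartheta,\pi_\vartheta\Omega)=0$ by \eqref{inM},
\eqref{good} and Step 4. By \eqref{hadamard}, $\Psi_p-N^{-1}\mathcal T\Psi_p$ is then a sum of $k$
terms of the form treated in Lemma \ref{lem4}, with $\nu_J=\Pi_u\mathbf e_a$ and
$f_J=F^{\Psi_p}(\vartheta_{J,s},\cdot)\mathbf e_a$.
We give the $f_J$ a common compact support by a fixed cutoff, which changes nothing on the event \eqref{good}.
On that event $\mathcal T\Psi_n$ is bounded. Since $\#\mathcal J_s\lesssim m$, we conclude that
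\begin{equation*}
|\widehat\alpha_n-\alpha|=\OO_\PP\biggl(\frac1{\sqrt{mN}}+\frac1{N^{n+1}}\biggr).
\end{equation*}
By [A3], $N^{-n-1}\lesssim1/\sqrt{mN}$, and the theorem follows. \qed

\subsection{Proof of Theorem \ref{th2}}\label{sec-lower}
Fix an interior point of $\Xi$. Replace $(\alpha,\sigma)$ by $(\alpha+\tau,\sigma m^{\tau/2})$ for
$0\le\tau\le2c/\sqrt{mN}$. For large $m,N$ this path stays in $\Xi$.
It multiplies the noise variance of mode $l$ by $(\mu_l/m)^{-\tau}$.
We bound the Fisher information for $\tau$ in a larger experiment. It reveals each mode with
$\mu_l\le m$ at the $N$ times, and separately the table generated by the other modes.

\textbf{Step 1:}
The low modes are independent scale families. Their information is
\begin{equation*}
\frac N2\sum_{\mu_l\le m}\log^2(\mu_l/m)\lesssim mN .
\end{equation*}

\textbf{Step 2:}
After division by the $g(x_j)$, the remaining table has covariance
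\begin{equation*}
\Sigma_\tau=\sigma^2\sum_{\mu_l>m}\mu_l^{-\alpha}(\mu_l/m)^{-\tau}\,
T_l\otimes\bigl(\varphi_l(x_j)\varphi_l(x_{j'})\bigr)_{j,j'},
\end{equation*}
where $T_l$ is the covariance of $(\int_0^{t_i}\ee^{-\lambda_l(t_i-t)}\dd w_l(t))_i$.
Here $\lambda_l\gtrsim N$. In chronological order, this vector is therefore an autoregression with
coefficients bounded away from $1$ and innovation variances $\asymp1/\lambda_l$.
Hence all eigenvalues of $T_l$ are $\asymp1/\lambda_l$.

Let $\psi_1=\psi-\psi(\cdot/2)\ge0$. For $\Lambda\gtrsim1/\delta$, \eqref{poisson} and [A2] give,
in operator norm,
\begin{equation*}
\Bigl(\sum_l\psi_1(\pi l/\Lambda)\varphi_l(x_j)\varphi_l(x_{j'})\Bigr)_{j,j'}
=\Lambda^2\bigl\{\check\psi_1(0)I+\OO((\Lambda\delta)^{-3})\bigr\}.
\end{equation*}
Taking $\Lambda\delta$ to be a large constant shows that the least eigenvalue of $\Sigma_\tau$ is
$\gtrsim\delta^{2\alpha}$. This argument applies to every parameter, and proves the nondegeneracy
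used in Section \ref{sec2}. Summing over dyadic $\Lambda\gtrsim1/\delta$ bounds the operator norm of
$\pd_\tau\Sigma_\tau$ by a multiple of $\sum_\Lambda\Lambda^{-2\alpha}\log(2+\Lambda\delta)\lesssim\delta^{2\alpha}$.
Hence $\frac12\tr((\Sigma_\tau^{-1}\pd_\tau\Sigma_\tau)^2)\lesssim mN$.

\textbf{Step 3:}
The information is $\OO(mN)$ along the path, so the Hellinger distance between its endpoints is $\OO(c)$.
For small $c$, the two laws of $\mathbb X$ are at total variation distance at most $1/2$.
Their damping parameters differ by $2c/\sqrt{mN}$. Under one of the two laws, $T$ therefore errs by
at least $c/\sqrt{mN}$ with probability at least $1/4$. \qed

\end{document}
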